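# Minimax Rates and the Exact Gaussian Efficiency Bound for Multilevel Functional Covariances on a Common Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the between- and within-subject covariance functions of multilevel functional principal component analysis (MFPCA). There are $I$ subjects with arbitrary numbers of visits, and each curve is recorded with independent errors at $L$ equally spaced points. For $p$-Hölder covariances, bounded fourth moments and unknown visit means, the minimax squared $L_2$ risks have orders $I^{-1}+N^{-1}+L^{-2p}$ and $N^{-1}+L^{-2p}$, where $N\ge1$ is the number of residual degrees of freedom. For Gaussian data we also find the exact local asymptotic minimax constants, provided that $L\gg I^{1/(2p)}$ and that the visit counts converge, with their mean, to a distribution that includes repeated visits. An estimator with operator-valued weights attains both constants, at a cost linear in the data size for a given spline basis, up to logarithms. Scalar weights can be worse by an arbitrarily large factor. These results sharpen the convergence theorem of Cui et al. (2023) and correct its within-subject bound.

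**Keywords:** multilevel models; covariance estimation; local asymptotic minimaxity; unbalanced designs

## 1 Introduction

Many studies record a curve at each of several visits. MFPCA (Di et al., 2009) describes such data through a between-subject covariance $K_B$ and a within-subject covariance $K_W$. Cui et al. (2023) made the method practical for large studies by building on the FACE smoother (Xiao et al., 2016). In their accelerometry application the number of days varies among participants, and their fast MFPCA offers a choice of weights for this reason. Their convergence theorem, however, assumes equal numbers of visits and known means, and gives only upper bounds on rates.

Optimality is better understood for single-level data. On a common grid, Cai and Yuan (2011) obtained the rate $I^{-1}+L^{-2p}$ for the mean, and Xiao (2020) bounded the risk of penalized spline covariance estimators. Berger and Holzmann (2024) found the minimax covariance rate in supremum norm with an arbitrary unknown mean. Bourarach et al. (2026) obtained the rate $I^{-1}+L^{-2p}$ for eigenfunctions, using a covariance estimator that is debiased with the error variance. Minimax theory from sparse to dense sampling was developed by Gupta and Sriperumbudur (2026) and Yan and Yao (2026). For two levels and unbalanced designs, Duan et al. (2023) gave upper bounds for sparse covariance matrices. Efficient estimation of variance components in fixed dimension is classical (Rao, 1971; Anderson, 1973). We know of no earlier minimax rates or efficiency bounds for the two covariance functions of MFPCA.

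We improve the theorem of Cui et al. (2023) in three ways.

1. We determine the minimax rates over Hölder classes for arbitrary visit counts and grid sizes, with unknown means and unequal error variances (Theorems 1 and 2).
2. For dense grids, converging visit counts and slightly more than four moments, we construct an estimator that asymptotically matches the best unbiased operator weighting of complete, noiseless curves (Theorem 3).
3. For Gaussian data in that setting, we compute its limiting risk and prove that no estimator has smaller local minimax risk (Theorem 4). No rank, eigenvalue decay or commutativity condition is imposed on $K_B$ and $K_W$.

Section 2 reviews the model, Section 3 defines the estimators, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2 Multilevel Functional Principal Component Analysis

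Let $\mathcal S=[0,1]$ and $s_\ell=\ell/L$. For subjects $i=1,\dots,I$ and visits $j=1,\dots,J_i$, we observe vectors $Y_{ij}\in\mathbb R^L$ with entries
$$Y_{ij\ell}=\mu(s_\ell)+\eta_j(s_\ell)+Z_i(s_\ell)+W_{ij}(s_\ell)+\epsilon_{ij\ell}.$$
The functions $\mu$ and $\eta_j$ are unknown and arbitrary. The processes $Z_i$ and $W_{ij}$ have covariances $K_B$ and $K_W$, and $K_T=K_B+K_W$. Order the subjects so that $J_1\ge\dots\ge J_I\ge1$, and put
$$n=\sum_iJ_i,\qquad N=\sum_{i\ge2}(J_i-1).$$
We assume $N\ge1$ throughout. In a balanced design, $N=(I-1)(J-1)$.

Fast MFPCA smooths moment estimators with splines of order $m$, knot spacing $h$, a difference penalty of order $q\ge1$ and smoothing parameter $\lambda$. Write $\widetilde K_B,\widetilde K_W$ for its output, $h_e=h\vee\lambda^{1/(2q)}$, and $\|\cdot\|$ for the $L_2$ norm. Theorem 1 of Cui et al. (2023) considers balanced designs, known means and kernels with $p\ge2$ continuous derivatives. For $q\le p\wedge m$, and under growth conditions on $L$, $h$ and $\lambda$, it states that
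$$\mathbb E\|\widetilde K_W-K_W\|^2=O(h^{2m})+o(h^{2p})+O(\lambda^2h_e^{-2q})+O(I^{-1}).\tag{1}$$
For $\widetilde K_B$ it states the same bound with an additional term $O(L^{-2}h_e^{-1})$.

## 3 Efficient Fast MFPCA

Let $\mathcal H$ be the Hilbert space of symmetric kernels in $L_2(\mathcal S^2)$. We identify kernels with their integral operators and write $f\odot g=(f\otimes g+g\otimes f)/2$. The symbol $\bullet$ stands for either $B$ or $W$.

### 3.1 Split-Half Smoothing

Let $B_1,\dots,B_c$ be the B-splines of order $m$ with knots in $h\mathbb Z$ that do not vanish identically on $\mathcal S$. Here $1/h$ is an integer and $c=1/h+m-1$. Let $\mathcal L_1$ and $\mathcal L_2$ be the odd and even grid indices, and put
$$|y|^2=L^{-1}\sum_\ell y_\ell^2,\qquad |y|_a^2=2L^{-1}\sum_{\ell\in\mathcal L_a}y_\ell^2,\quad a=1,2.$$
A function used as a vector is evaluated on the grid. Define $S_ay$ as the P-spline (Eilers and Marx, 1996) $g=\sum_k\alpha_kB_k$ that minimizes
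$$|y-g|_a^2+\lambda\operatorname{pen}(g),\qquad \operatorname{pen}(g)=h^{1-2q}\sum_k(\Delta^q\alpha_k)^2.$$
In place of outer products we use
$$Q(y,z)=\tfrac12(S_1y\odot S_2z+S_1z\odot S_2y),\qquad Q(y)=Q(y,y).$$
The two halves have independent errors, so the error variances create no bias. This applies the split-half idea of Spearman (1910), and serves the same purpose as deleting the diagonal (Yao et al., 2005).

### 3.2 Transformed Functional Data

For $j\ge2$, form the Helmert contrasts
$$U_{ij}=\sqrt{\tfrac{j-1}{j}}\Big(Y_{ij}-\frac1{j-1}\sum_{k<j}Y_{ik}\Big).$$
Let $\bar U_j$ and $\bar Y_j$ be averages over the subjects with $J_i\ge j$. Define
$$\widehat K_W=\frac1N\sum_{j\ge2}\sum_{i:J_i\ge j}Q(U_{ij}-\bar U_j),\qquad
\widehat K_T=\frac1{J_I(I-1)}\sum_{j\le J_I}\sum_iQ(Y_{ij}-\bar Y_j),$$
and $\widehat K_B=\widehat K_T-\widehat K_W$. Transforming the curves and obtaining $K_B$ by subtraction follows Cui et al. (2023). All three estimators are invariant to $\mu$ and the $\eta_j$.

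### 3.3 Operator Weights

Group $J$ consists of the $I_J$ subjects with exactly $J$ visits. Write $\mathbf Y_i=(Y_{i1},\dots,Y_{iJ_i})$. For $\mathbf y=(y_1,\dots,y_J)$ with average $\bar y$, set
$$t_J(\mathbf y)=\begin{pmatrix}Q(\bar y)\\ J^{-1}\sum_jQ(y_j-\bar y)\end{pmatrix}\in\mathcal H^2,\qquad
D_J=\begin{pmatrix}1&1/J\\0&1-1/J\end{pmatrix}.$$
For centered data, $t_J$ has mean $D_J(K_B,K_W)^T$ up to smoothing bias. Let $e_B=(1,0)$ and $e_W=(0,1)$.

Fix any orthonormal basis $\phi_1,\phi_2,\dots$ of $L_2(\mathcal S)$, and put $d=\lceil\log I\rceil$ and $\gamma=d^{-3}$. Let $P$ project $\mathcal H$ onto the span of $\{\phi_k\odot\phi_l:k,l\le d\}$. Operators on $\mathcal H$ act componentwise on $\mathcal H^2$.

**Algorithm 1** (efficient fast MFPCA)

1. Let $\mathcal J=\{J:I_J\ge I/d\}$. From each group in $\mathcal J$, set aside the first $\lceil\sqrt I\rceil$ disjoint quadruples of subjects. Let $n_J$ be the number of subjects that remain.
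2. For each quadruple, labelled $1,2,3,4$, form the outer product
$$\{Pt_J(\mathbf Y_1-\mathbf Y_2)-Pt_J(\mathbf Y_4-\mathbf Y_2)\}\otimes Pt_J(\mathbf Y_1-\mathbf Y_3)$$
on $P\mathcal H^2$. Average within the group, symmetrize, clip the eigenvalues to $[0,d]$, and add $\gamma$ times the identity. Call the result $\widehat\Sigma_J$.
3. From the remaining subjects of group $J$, whose average is $\bar{\mathbf Y}$, compute $\bar t_J=(n_J-1)^{-1}\sum_it_J(\mathbf Y_i-\bar{\mathbf Y})$.
4. Compute
$$\hat\theta=\Big(\sum_{J\in\mathcal J}n_JD_J^T\widehat\Sigma_J^{-1}D_J\Big)^{-1}\sum_{J\in\mathcal J}n_JD_J^T\widehat\Sigma_J^{-1}P\bar t_J.$$
5. Return $\widehat K^*_\bullet=e_\bullet\hat\theta+(1-P)\widehat K_\bullet$. If the sample is too small for a step to be defined, return $\widehat K_\bullet$.

Generalized least squares on second moments is classical (Anderson, 1973; Pukelsheim, 1976). Weights based on fourth moments were used by Browne (1984), and weights from a separate subsample by Altonji and Segal (1996).

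The spline systems are banded. Given the inner products $\langle B_k,\phi_l\rangle$, the algorithm therefore takes $O\{n(L+c^2+\log^2I)\}$ operations. Removing negative eigenvalues from any estimate is a projection onto a convex set containing the truth, so it preserves all upper bounds below.

## 4 Asymptotic Theory

For $p>0$ and $k=\lceil p\rceil-1$, let
$$\|f\|_{(p)}=\max_{j\le k}\|f^{(j)}\|_\infty+\sup_{s\ne t}\frac{|f^{(k)}(s)-f^{(k)}(t)|}{|s-t|^{p-k}},\qquad \|K\|_{(p)}=\sup_t\|K(\cdot,t)\|_{(p)}.$$
Put $b=h^{2p}+\lambda^2h_e^{-2q}$.

### 4.1 Minimax Rates

**Assumption 1.** The $Z_i$, $W_{ij}$ and $\epsilon_{ij\ell}$ are mutually independent and centered. The $Z_i$ and $W_{ij}$ are measurable processes with covariances $K_B$ and $K_W$.

**Assumption 2.** The fourth moments of $Z_i(s)$, $W_{ij}(s)$ and $\epsilon_{ij\ell}$ are all at most $3M^2$, for some $M>0$.

**Assumption 3.** (a) $m\ge p\vee2$. (b) $Lh\ge C_m$, a sufficiently large constant depending only on $m$. (c) Either $\lambda=0$ or $q\le p$.

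**Theorem 1.** *Under Assumptions 1–3, there is a constant $C$ depending only on $m,p,q$ such that*
$$\mathbb E\|\widehat K_B-K_B\|^2\le C\{M^2(I^{-1}+N^{-1})+\|K_B\|_{(p)}^2\,b\},$$
$$\mathbb E\|\widehat K_W-K_W\|^2\le C\{M^2N^{-1}+\|K_W\|_{(p)}^2\,b\}.$$

These bounds hold in finite samples, and neither contains $L^{-2}h_e^{-1}$. In a balanced design the within-subject variance term improves from $I^{-1}$ to $(IJ)^{-1}$. Each bound needs smoothness only of the kernel being estimated. The bias terms of (1) are also recovered. If the smoothness exceeds $m$, take $p=m$. For a fixed kernel with $p<m$ continuous derivatives, the proof gives $o(h^{2p})$ in place of $h^{2p}$.

Let $\mathcal P(p,M)$ be the set of laws that satisfy Assumptions 1 and 2 with $\|K_B\|_{(p)}\vee\|K_W\|_{(p)}\le M$. Infima over $\check K$ range over all estimators.

**Theorem 2.** *For all visit counts with $N\ge1$ and all $L\ge1$,*
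$$\inf_{\check K}\sup_{\mathcal P(p,M)}\mathbb E\|\check K-K_B\|^2\asymp\frac1I+\frac1N+L^{-2p},\qquad
\inf_{\check K}\sup_{\mathcal P(p,M)}\mathbb E\|\check K-K_W\|^2\asymp\frac1N+L^{-2p},$$
*with constants depending only on $p$ and $M$. The lower bounds hold already for Gaussian processes and $\mathcal N(0,\sigma^2)$ errors, for any given $\sigma^2\in[0,M]$.*

The visit counts thus affect the rates only through $I$ and $N$. For example, if two subjects make $I$ visits each and all others make one, both rates are $I^{-1}+L^{-2p}$.

### 4.2 Exact Constants

**Assumption 4.**

(a) The $Z_i$ have a common law, as do the $W_{ij}$. These laws do not depend on $I$, and $\|K_B\|_{(p)}$ and $\|K_W\|_{(p)}$ are finite. The error vectors $\epsilon_{ij}$ are identically distributed.

(b) For some $\delta\in(0,4]$, the absolute moments of order $4+\delta$ of $Z_i(s)$, $W_{ij}(s)$ and $\epsilon_{ij\ell}$ are uniformly bounded.

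(c) $\sum_JJ\,|I_J/I-\pi_J|\to0$ as $I\to\infty$, where $\pi$ is a probability distribution with finite mean and $\pi_1<1$.

(d) $Ib\to0$ and $Lh\to\infty$.

Part (d) can be met whenever $L/I^{1/(2p)}\to\infty$. By Theorem 2, $L\gtrsim I^{1/(2p)}$ is necessary even for a uniform rate of $I^{-1}$.

Our benchmark uses complete, centered, noiseless curves. Let $t_J^\circ$ be $t_J$ computed from $Z+W_1,\dots,Z+W_J$ with $Q(f)=f\otimes f$, and let $\Sigma_J$ be its covariance operator. A *rule* for $K_\bullet$ is a finite family of bounded linear maps $A_J:\mathcal H^2\to\mathcal H$, indexed by values of $J$ with $\pi_J>0$, such that $\sum_JA_JD_J=e_\bullet$. Applying the $A_J$ to the group averages of $t_J^\circ$ and summing gives an unbiased estimator. Its risk, multiplied by $I$, converges to
$$V(A)=\sum_J\pi_J^{-1}\operatorname{tr}(A_J\Sigma_JA_J^*).$$
Let $r_\bullet$ be the infimum of $V(A)$ over all rules for $K_\bullet$.

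**Theorem 3.** *Under Assumptions 1–4,*
$$\limsup_{I\to\infty}I\,\mathbb E\|\widehat K^*_\bullet-K_\bullet\|^2\le r_\bullet.$$

For Gaussian data this benchmark has an explicit form. There is a unique operator $0\le R\le1$, vanishing on the null space of $K_T$, with
$$K_B=K_T^{1/2}RK_T^{1/2}$$
(Douglas, 1966). It is an operator version of the intraclass correlation. In finite dimensions, diagonalizing it gives the canonical transformation of multivariate variance components (Meyer, 1985). For Borel sets $\mathcal A,\mathcal A'\subset[0,1]$, put $\Lambda(\mathcal A)=K_T^{1/2}\mathbf 1_{\mathcal A}(R)K_T^{1/2}$ and define a finite measure on $[0,1]^2$ by
$$\nu(\mathcal A\times\mathcal A')=\operatorname{tr}\Lambda(\mathcal A)\operatorname{tr}\Lambda(\mathcal A')+\operatorname{tr}\{\Lambda(\mathcal A)\Lambda(\mathcal A')\}.$$
Let $w^\tau(x)=1-x+\tau$ and $a_J^\tau(x)=x+\tau+w^\tau(x)/J$. For $\tau>0$, define
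$$F_\tau(x,y)=\sum_J\pi_J\left\{\frac1{a_J^\tau(x)a_J^\tau(y)}\begin{pmatrix}1&J^{-1}\\J^{-1}&J^{-2}\end{pmatrix}+\frac{J-1}{w^\tau(x)w^\tau(y)}\begin{pmatrix}0&0\\0&1\end{pmatrix}\right\}.\tag{2}$$
This matrix is continuous and positive definite on $[0,1]^2$, and it increases as $\tau\downarrow0$. Hence
$$v_\bullet(x,y)=\lim_{\tau\downarrow0}e_\bullet F_\tau(x,y)^{-1}e_\bullet^T$$
exists. In the open square one may simply set $\tau=0$.

**Theorem 4.** *Suppose that Assumptions 1–4 hold, the processes are Gaussian, and the errors are $\mathcal N(0,\sigma^2)$ with fixed $\sigma^2>0$. Let $\mathcal G_\rho$ be the set of such Gaussian laws whose kernels $K_B',K_W'$ lie within $\rho$ of $K_B,K_W$ in $\|\cdot\|_{(p)}$. Then*
$$r_\bullet=\int v_\bullet\,d\nu,$$
*and*
$$\lim_{\rho\downarrow0}\liminf_{I\to\infty}\inf_{\check K}\sup_{\mathcal G_\rho}I\,\mathbb E\|\check K-K_\bullet'\|^2
=\lim_{\rho\downarrow0}\limsup_{I\to\infty}\sup_{\mathcal G_\rho}I\,\mathbb E\|\widehat K_\bullet^*-K_\bullet'\|^2=r_\bullet.$$

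The constants do not depend on the grid, the error variance or the means.

### 4.3 Comparison with Fast MFPCA

Suppose that $K_B$ and $K_W$ have finite rank and that their ranges meet only at zero, as in the main simulation model of Cui et al. (2023). Then $R$ is a projection. For finitely supported $\pi$, Theorem 4 gives
$$r_B=(\operatorname{tr}K_B)^2+\|K_B\|^2+\frac{2\{\operatorname{tr}K_B\operatorname{tr}K_W+\langle K_B,K_W\rangle\}}{\sum_J\pi_JJ}+\frac{(\operatorname{tr}K_W)^2+\|K_W\|^2}{\sum_J\pi_JJ(J-1)}.\tag{3}$$
The three parts correspond to weighting by subjects, by visits and by pairs of visits. An efficient estimator uses all three weightings, on different parts of the covariance.

Call a rule *scalar* if each $A_J$ is a pair of numbers. The moment estimators of Cui et al. (2023), with weights determined by $J_i$ and applied to complete noiseless curves, have this form.

**Proposition 1.** *Let $f_1,f_2$ be smooth and orthonormal, and let $k\ge3$ be an integer. Take Gaussian processes with $K_B=k^{-1/2}f_1\otimes f_1$ and $K_W=f_2\otimes f_2$, and take $\pi_2=1-1/k$, $\pi_k=1/k$. Then $r_B\le k^{-1/2}+4/k$, while every scalar rule for $K_B$ has $V(A)\ge2/5$.*

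The treatment of measurement error also matters.

**Proposition 2.** *Consider a balanced design with known means, error variance $\sigma^2$ and $K_W\equiv1$. For every choice of knots and smoothing parameter, the fast MFPCA estimator satisfies*
$$\mathbb E\|\widetilde K_W-K_W\|^2\ge\sigma^4L^{-2}.$$

Consequently, (1) does not hold as stated when $\sigma>0$. The choices $p=m=4$, $q=2$, $L=\lceil I^{1/4}\rceil$, $c=\lceil I^{1/8}\rceil$ and $\lambda=I^{-2}$ meet its conditions and make its right side $O(I^{-1})$, whereas the risk is at least of order $I^{-1/2}$. The diagonal bias affects $\widetilde K_W$ and cancels in the difference that estimates $K_B$. Thus $\widetilde K_W$ needs $L\gtrsim N^{1/2}$ to reach the rate $N^{-1}$, while $\widehat K_W$ needs only $L\gtrsim N^{1/(2p)}$.

## 5 Discussion

Theorems 1 and 2 settle the rates over Hölder classes for arbitrary visit counts on an equally spaced common grid. The exact constants require more: a dense grid and visit counts that converge with a finite mean. Optimality of the constant among all estimators is proved only for Gaussian data. For other laws, Theorem 3 compares Algorithm 1 with unbiased weightings of second moments, and other estimators may do better.

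The values of $d$, $\gamma$ and the pilot size were chosen to keep the proof simple, and we have not studied them numerically. Missing grid points and correlated errors are not covered.

## Supplementary Material

Below, $C$ is a constant that may change from line to line. For a random element $T$ of a Hilbert space, $\operatorname{Var}T=\mathbb E\|T-\mathbb ET\|^2$. Inequalities between operators are in the positive semidefinite order.

### S.1 Two Lemmas

For a centered process $X$ with covariance $K$, let $\bar K=\mathbb EQ(X)$. This is the symmetrization of $(S_1\otimes S_2)K$, so it is linear in $K$. If $\epsilon$ is independent of $X$ and has independent centered coordinates, then also $\mathbb EQ(X+\epsilon)=\bar K$.

**Lemma 1.** *Under Assumption 3:*

*(a) $\|S_ay\|\le2|y|$, and hence $\|Q(y,z)\|\le4|y||z|$.*

*(b) $\|S_af-f\|^2\le C\|f\|_{(p)}^2b$ and $\|\bar K-K\|^2\le C\|K\|_{(p)}^2b$.*

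*(c) $\mathbb E\|S_a(X+\epsilon)-X\|^2\to0$ as $b+(Lh)^{-1}\to0$, uniformly over bounded $\|K\|_{(p)}$ and bounded error variances.*

*Proof.* The spline arguments are standard; see de Boor (2001) and Xiao (2019).

(a) Equivalence of norms for polynomials on each knot interval gives $\|g'\|\le Ch^{-1}\|g\|$ and $\|g\|_\infty^2\le Ch^{-1}\|g\|^2$ for every spline $g$. Comparing a Riemann sum with its integral,
$$\big||g|_a^2-\|g\|^2\big|\le CL^{-1}\Big\{\int|(g^2)'|+\|g\|_\infty^2\Big\}\le C(Lh)^{-1}\|g\|^2.$$
Choose $C_m$ so that the right side is at most $\|g\|^2/2$. The hat matrix of $S_a$ is symmetric, has rank at most $c$, and has eigenvalues in $[0,1]$. Thus $\|S_ay\|^2\le2|y|_a^2\le4|y|^2$. For the same reason,
$$\mathbb E\|S_a\epsilon\|^2\le4(c/L)\max_\ell\mathbb E\epsilon_\ell^2.\tag{S1}$$

(b) Let $\|f\|_{(p)}=1$, and extend $f$ beyond $\mathcal S$ by its Taylor polynomials at the endpoints. The B-spline coefficient of a polynomial of degree below $m$ is a fixed linear combination of its values at $m$ neighbouring knots. Applying this combination to $f$ gives a spline $g=\sum\alpha_kB_k$.

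The construction is local, bounded and exact for these polynomials, so $\|f-g\|_\infty\le Ch^p$. For integer $p<m$ the error is $o(h^p)$, uniformly over functions with equicontinuous $p$th derivatives. This justifies the remark after Theorem 1.

If $\lambda=0$, then $S_ag=g$. Otherwise $q\le p$, and translation invariance of the construction gives $|\Delta^q\alpha_k|\le Ch^q$. Hence $\operatorname{pen}(g)\le C$. Every spline satisfies $h\sum\alpha_k^2\le C\|\sum\alpha_kB_k\|^2$, so the eigenvalues $\omega_k$ of the penalty relative to $|\cdot|_a^2$ are at most $Ch^{-2q}$. If $g_k$ are the coordinates of $g$ in the corresponding orthonormal eigenbasis, then
$$|S_ag-g|_a^2=\sum_k\Big(\frac{\lambda\omega_k}{1+\lambda\omega_k}\Big)^2g_k^2\le C\min(\lambda,\lambda^2h^{-2q})\operatorname{pen}(g)\le C\lambda^2h_e^{-2q}.$$
Together with (a), this proves the first bound. For the second, write
$$(S_1\otimes S_2)K-K=\{S_1\otimes(S_2-1)\}K+\{(S_1-1)\otimes1\}K,$$
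and apply (a) and the first bound to the sections of $K$. Symmetrization does not increase the norm.

(c) Let $X^{[k]}$ be the Bernstein polynomial of $X$ of degree $k$. Since $\mathbb E\{X(s)-X(t)\}^2\le C|s-t|^{p\wedge1}$,
$$\sup_s\mathbb E\{X^{[k]}(s)-X(s)\}^2\le Ck^{-(p\wedge1)/2}.$$
Also $\mathbb E\|X^{[k]}\|_{(p)}^2\le C(k)$. Parts (a) and (b) give $\mathbb E\|S_aX-X\|^2\le Ck^{-(p\wedge1)/2}+C(k)b$. Let $b\to0$ and then $k\to\infty$, and use (S1). ∎

**Lemma 2.** *Let $\xi_u$ be finitely many independent centered random vectors with finite fourth moments. Let $\mathsf B$ be a symmetric bilinear map into a Hilbert space, and let $G$ be an orthogonal projection matrix of rank $k\ge1$. Then*
$$\operatorname{Var}\Big\{k^{-1}\sum_{u,v}G_{uv}\mathsf B(\xi_u,\xi_v)\Big\}\le2k^{-1}\max_{u,v}\mathbb E\|\mathsf B(\xi_u,\xi_v)\|^2.$$

*Proof.* The centered diagonal terms and the terms with $u<v$ are pairwise orthogonal. Their squared coefficients satisfy $\sum_uG_{uu}^2+4\sum_{u<v}G_{uv}^2\le2k$. ∎

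### S.2 Proof of Theorem 1

The Helmert contrasts are orthonormal and remove $\mu$ and $Z_i$. Centering across subjects then removes the $\eta_j$. Hence $\widehat K_W$ has the form in Lemma 2, with $\mathsf B=Q$, vectors $W_{ij}+\epsilon_{ij}$, and rank
$$\sum_{j=2}^{J_1}(\#\{i:J_i\ge j\}-1)=N.$$
Its mean is $\bar K_W$. By Lemmas 1(a) and 2, its variance is at most $CM^2/N$.

Similarly, $\widehat K_T$ is an average over $j$ of such forms, with vectors $Z_i+W_{ij}+\epsilon_{ij}$ and rank $I-1$. Its mean is $\bar K_B+\bar K_W$, and by convexity its variance is at most $CM^2/(I-1)$. Thus $\mathbb E\widehat K_B=\bar K_B$. Lemma 1(b) bounds both biases. ∎

### S.3 Proof of Theorem 2

For the upper bounds, apply Theorem 1 with $m=\lceil p\rceil\vee2$, $\lambda=0$ and $1/h=\lfloor L/C_m\rfloor$. If $L<C_m$, the zero estimator suffices.

For the lower bounds we use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two data laws have Kullback–Leibler divergence at most one, the maximal risk is at least a universal constant times the squared distance between their targets. Either law may be a mixture over nuisance parameters.

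Let $\kappa=3M/4$ and $0<\Delta\le M/4$. The divergence between $\mathcal N(0,\kappa)$ and $\mathcal N(0,\kappa\pm\Delta)$ is at most $C\Delta^2/M^2$. In the first two cases below, the null has $K_B=K_W\equiv\kappa$ and zero means, so the processes are constant in $s$.

*The term $I^{-1}$.* Change $K_B$ to $\kappa+\Delta$. Only the $I$ variables $Z_i$ change law. By data processing, the divergence is at most $CI\Delta^2/M^2$. Take $\Delta$ to be a small multiple of $M/\sqrt I$.

*The term $N^{-1}$.* Change $(K_B,K_W)$ to $(\kappa+\Delta,\kappa-\Delta)$. Under this alternative, draw the $\eta_j$ with $j>J_2$ as independent $\mathcal N(0,\Delta)$ constants. Only the first subject has these visits. The data are a fixed function of the following independent variables:

- the errors, the sums $\eta_j+W_{1j}$ for $j>J_2$, and the sums $Z_i+W_{i1}$ for $J_i=1$;
- the $Z_i$ and $W_{ij}$ with $J_i\ge2$ and $j\le J_i\wedge J_2$.

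The first collection has the same law under both hypotheses. The size of the second is
$$\sum_{i:J_i\ge2}\{1+(J_i\wedge J_2)\}\le3(N+J_2-1)\le6N.$$
So we may take $\Delta$ to be a small multiple of $M/\sqrt N$. Both targets move by $\Delta$.

*The term $L^{-2p}$.* Let $u(s)=L^{-p}\sin(2\pi Ls)$, so that $\|u\|_{(p)}\le C$. Take the target kernel to be either $\beta\,1\otimes1$ or $\beta(1+u)\otimes(1+u)$, where $\beta$ is a small multiple of $M$, and keep the other kernel fixed. The data laws coincide because $u$ vanishes on the grid. Since $\int u=0$, the squared distance is at least $2\beta^2\|u\|^2=\beta^2L^{-2p}$. ∎

### S.4 Proof of Theorem 3

For use in Section S.5, we allow the laws of $Z$ and $W$ to vary with $I$. We require that the moment and Hölder bounds hold uniformly, and that $K_B$, $K_W$ and each $\Sigma_J$ converge in trace norm. The benchmark $r_\bullet$ is then computed from the limits. For large $I$, all steps of Algorithm 1 are defined, $N\ge I/C$, and $n_J\ge I/(2d)$ for $J\in\mathcal J$.

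*Step 1: smoothed and complete curves.* Let $X$ be $W_{ij}$ or $Z_i+W_{ij}$, and let $\xi=X+\epsilon_{ij}$. The norms $\|X\|$ and $\|S_a\xi\|$ have bounded moments of order $4+\delta$, by Jensen's inequality and Lemma 1(a). Interpolating with Lemma 1(c) gives
$$\mathbb E\|S_a\xi-X\|^4\to0.\tag{S2}$$

Let $\boldsymbol\xi$ be the centered data of a subject in group $J$, and let $\Omega_J$ be the covariance of $t_J(\boldsymbol\xi)$. The mean of $t_J(\boldsymbol\xi)$ is $D_J\bar\theta$, where $\bar\theta=(\bar K_B,\bar K_W)^T$. With $|\mathbf y|^2=J^{-1}\sum_j|y_j|^2$, the symmetric bilinear form of $t_J$ satisfies
$$\|t_J(\mathbf y,\mathbf z)\|\le4|\mathbf y||\mathbf z|.\tag{S3}$$
Thus $\operatorname{tr}\Omega_J\le C$ uniformly in $J$. By (S2), $\mathbb E\|t_J(\boldsymbol\xi)-t_J^\circ\|^2\to0$ for fixed $J$. The Cauchy–Schwarz inequality then gives $\Omega_J\to\Sigma_J$ in trace norm. Since $P\to1$ strongly,
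$$P\Omega_JP\to\Sigma_J\quad\text{in trace norm}.\tag{S4}$$

*Step 2: the part outside the range of $P$.* Let $f^\perp$ be the component of $f$ orthogonal to $\phi_1,\dots,\phi_d$. Trace-norm convergence of the kernels gives $\mathbb E\|X^\perp\|^2\to0$. Interpolation and (S2) give $\mathbb E\|(S_a\xi)^\perp\|^4\to0$. Moreover,
$$\|(1-P)(f\odot g)\|\le\|f^\perp\|\|g\|+\|f\|\|g^\perp\|.$$
Repeating Section S.2 with $\mathsf B=(1-P)Q$ therefore yields
$$\operatorname{Var}\{(1-P)\widehat K_\bullet\}=o(I^{-1}).\tag{S5}$$

*Step 3: the pilot.* The means cancel in differences within a group, and
$$\mathbb E\{t_J(\boldsymbol\xi_1-\boldsymbol\xi_2)\mid\boldsymbol\xi_1\}=t_J(\boldsymbol\xi_1)+D_J\bar\theta.$$
So $t_J(\mathbf Y_1-\mathbf Y_2)$ and $t_J(\mathbf Y_1-\mathbf Y_3)$ have cross-covariance $\Omega_J$. The subtracted term in Algorithm 1 removes the product of their means. Each pilot product thus has mean $P\Omega_JP$.

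By (S3), the entries of these products in an orthonormal basis have bounded moments of order $\varsigma=1+\delta/4$. We use the inequality of von Bahr and Esseen (1965): for independent centered variables and $1\le\varsigma\le2$, one has $\mathbb E|\sum T_k|^\varsigma\le2\sum\mathbb E|T_k|^\varsigma$.

Let $\mathcal E$ be the event that every pilot average is within $\gamma$ of its mean in Frobenius norm. There are at most $d$ groups in $\mathcal J$, and $P\mathcal H^2$ has dimension $d(d+1)$. Markov's inequality and a union bound give
$$\mathbb P(\mathcal E^c)\le Cd^CI^{-\delta/8}.\tag{S6}$$
Symmetrizing and clipping is the Frobenius projection onto a convex set that contains $P\Omega_JP$ for large $I$. Hence, on $\mathcal E$,
$$P\Omega_JP\le\widehat\Sigma_J\le P\Omega_JP+2\gamma.\tag{S7}$$

*Step 4: the weighted estimator.* Expanding the sample mean,
$$\bar t_J=\frac1{n_J}\sum_it_J(\boldsymbol\xi_i)-\frac1{n_J(n_J-1)}\sum_{i\ne i'}t_J(\boldsymbol\xi_i,\boldsymbol\xi_{i'}).$$
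The second term is centered, is uncorrelated with the first, and has variance at most $C/n_J^2$. Therefore $\mathbb E\bar t_J=D_J\bar\theta$ and
$$\operatorname{Cov}(P\bar t_J)\le n_J^{-1}(P\Omega_JP+C/n_J).$$
Since $\widehat\Sigma_J\ge\gamma$ and $n_J\gamma\ge I/(2d^4)\to\infty$, this covariance is at most $\{1+o(1)\}\widehat\Sigma_J/n_J$ on $\mathcal E$, uniformly in $J\in\mathcal J$. It is always at most $C\gamma^{-1}\widehat\Sigma_J/n_J$.

The $\bar t_J$ are independent of one another and of the pilot. Given the pilot, $e_\bullet\hat\theta$ thus has mean $P\bar K_\bullet$. Its conditional variance is at most $\{1+o(1)\}\hat r$ on $\mathcal E$ and at most $C\hat r/\gamma$ always, where by the Gauss–Markov theorem
$$\hat r=\min\Big\{\sum_{J\in\mathcal J}n_J^{-1}\operatorname{tr}(G_J\widehat\Sigma_JG_J^*):\ G_J:P\mathcal H^2\to P\mathcal H,\ \sum_JG_JD_J=e_\bullet\Big\}.$$

Fix a rule $A$. For large $I$ its indices lie in $\mathcal J$, and $G_J=PA_JP$ is feasible. Since $\widehat\Sigma_J\le d+1$, we always have $\hat r\le Cd^3/I$, with $C$ depending on $A$. On $\mathcal E$, (S7) gives
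$$I\hat r\le\sum_J\frac I{n_J}\big\{\operatorname{tr}(A_JP\Omega_JPA_J^*)+2\gamma d(d+1)\|A_J\|_{\rm op}^2\big\}.$$
By (S4), the right side converges to $V(A)$. By (S6), the event $\mathcal E^c$ contributes $o(I^{-1})$ to the variance. Since $A$ was arbitrary,
$$\limsup_I I\operatorname{Var}(e_\bullet\hat\theta)\le r_\bullet.$$

Finally, $\mathbb E\widehat K_\bullet^*=\bar K_\bullet$, and orthogonality gives
$$\mathbb E\|\widehat K_\bullet^*-K_\bullet\|^2=\|\bar K_\bullet-K_\bullet\|^2+\operatorname{Var}(e_\bullet\hat\theta)+\operatorname{Var}\{(1-P)\widehat K_\bullet\}.$$
The first term is $O(b)=o(I^{-1})$, and the last is bounded by (S5). ∎

### S.5 Proof of Theorem 4

Define $\mathcal TH=K_T^{1/2}HK_T^{1/2}$ on $\mathcal H$. This operator is Hilbert–Schmidt because $K_T$ has finite trace. For a bounded function with $\varphi(x,y)=\varphi(y,x)$, let $\varphi(\mathcal R)$ be the restriction to $\mathcal H$ of $\varphi(R\otimes1,1\otimes R)$. Matrix-valued functions are treated entrywise.

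Let $\mathsf F$ exchange the two arguments of a kernel. The projection onto $\mathcal H$ is $(1+\mathsf F)/2$, and
$$\operatorname{tr}\{(1+\mathsf F)(\Lambda\otimes\Lambda')\}=\operatorname{tr}\Lambda\operatorname{tr}\Lambda'+\operatorname{tr}(\Lambda\Lambda').$$
It follows that $\nu$ is a finite positive measure and that
$$2\operatorname{tr}\{\mathcal T\varphi(\mathcal R)\mathcal T\}=\int\varphi\,d\nu.\tag{S8}$$

Let $\psi_1,\psi_2,\dots$ be the eigenfunctions of $K_T$ with positive eigenvalues; there may be finitely many. The eigenvalue equation shows that each has finite norm $\|\cdot\|_{(p)}$. Let $\Pi_k$ project onto the span of $\{\psi_u\odot\psi_v:u,v\le k\}$. It commutes with $\mathcal T$, which is invertible on its range. Its strong limit $\Pi$ satisfies $\Pi\mathcal T=\mathcal T$ and commutes with every $\varphi(\mathcal R)$.

We prove three inequalities, which together give the theorem.

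*Step 1: $r_\bullet\le\int v_\bullet\,d\nu$.* If $X$ is centered Gaussian with covariance $K$, then $X\otimes X$ has covariance operator $H\mapsto2KHK$ on $\mathcal H$. A subject's average curve has covariance $K_B+K_W/J$. It is independent of the $J-1$ Helmert contrasts, which are independent with covariance $K_W$. Therefore
$$\Sigma_J=2\mathcal T\,\Gamma_J^0(\mathcal R)\,\mathcal T,\qquad
\Gamma_J^\tau(x,y)=\operatorname{diag}\Big\{a_J^\tau(x)a_J^\tau(y),\ \frac{J-1}{J^2}w^\tau(x)w^\tau(y)\Big\}.\tag{S9}$$
The expression in braces in (2) equals $D_J^T(\Gamma_J^\tau)^+D_J$. The pseudoinverse is needed only for $J=1$.

Fix $\tau>0$ and $J_0\ge2$ with $\pi_{J_0}>0$. Let $F$ be a finite partial sum of (2) that includes $J_0$. For its indices with $\pi_J>0$, set
$$g_J=\pi_Je_\bullet F^{-1}D_J^T(\Gamma_J^\tau)^+.$$
These functions are continuous and symmetric in $(x,y)$. Since $\Gamma_J^0\le\Gamma_J^\tau$,
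$$\sum_Jg_JD_J=e_\bullet,\qquad\sum_J\pi_J^{-1}g_J\Gamma_J^0g_J^T\le e_\bullet F^{-1}e_\bullet^T.$$
The first identity shows that the bounded maps
$$A_J=\mathcal T\Pi_k\,g_J(\mathcal R)\,\mathcal T^{-1}\Pi_k+\mathbf 1\{J=J_0\}(1-\Pi_k)e_\bullet D_{J_0}^{-1}$$
form a rule. As $k\to\infty$, $A_J\mathcal T\to\mathcal Tg_J(\mathcal R)$ in Hilbert–Schmidt norm. By (S8) and (S9),
$$r_\bullet\le\lim_kV(A)\le\int e_\bullet F^{-1}e_\bullet^T\,d\nu.$$
Let $F$ increase to $F_\tau$, and then let $\tau\downarrow0$. Dominated convergence gives the claim.

*Step 2: the local maximal risk of $\widehat K_\bullet^*$ is at most $r_\bullet$.* Otherwise there are sample sizes tending to infinity, and laws in $\mathcal G_\rho$ with $\rho\to0$, along which $I$ times the risk exceeds $r_\bullet$ by a fixed amount. Their moments and Hölder norms are uniformly bounded. Their kernels converge uniformly, so they converge in Hilbert–Schmidt norm and their traces converge.

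For positive operators these two facts imply convergence in trace norm (Grümm's theorem; Simon, 2005, Chapter 2). The Gaussian formula $H\mapsto2KHK$ then shows that each $\Sigma_J$ converges in trace norm. This contradicts Section S.4.

*Step 3: for every $\rho>0$, the local minimax risk is at least $\int v_\bullet\,d\nu$.* Fix $\tau>0$ with $2\tau\|K_T\|_{(p)}<\rho/2$, and fix $k$. For $\vartheta=(H_B,H_W)\in\Pi_k\mathcal H^2$, take zero means and
$$K_\bullet^\vartheta=K_\bullet+2\tau K_T+\mathcal TH_\bullet.$$
Restrict $\vartheta$ to a ball so small that $\|H_\bullet\|\le\tau$ and $\|\mathcal TH_\bullet\|_{(p)}\le\rho/2$ at both levels. These kernels are positive semidefinite, and their laws belong to $\mathcal G_\rho$.

By Mercer's theorem, $\Phi f=\{(K_T^{1/2}f)(s_\ell)\}_{\ell\le L}$ defines a bounded map from $L_2(\mathcal S)$ to $\mathbb R^L$. For bounded $G$, the matrix $\Phi G\Phi^*$ is the kernel of $K_T^{1/2}GK_T^{1/2}$ evaluated on the grid. A subject's data are equivalent to an average and $J-1$ contrasts, which are independent Gaussian vectors. Their covariance matrices are invertible, and are bounded below by $\Phi a_J^\tau(R)\Phi^*$ and $\Phi w^\tau(R)\Phi^*$, respectively.

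Consider a centered Gaussian vector with invertible covariance $\Xi\ge\Phi G\Phi^*$, where $G\ge\tau$. The map $\Xi^{-1/2}\Phi G^{1/2}$ is a contraction. The Fisher information in the direction $\Phi H\Phi^*$ therefore satisfies
$$\tfrac12\|\Xi^{-1/2}\Phi H\Phi^*\Xi^{-1/2}\|_F^2\le\tfrac12\langle H,G^{-1}HG^{-1}\rangle.$$
For a parameter direction $(\dot H_B,\dot H_W)$, apply this with $H=\dot H_B+\dot H_W/J$ to the average and with $H=\dot H_W$ to each contrast. Sum over subjects and use Assumption 4(c). The information matrix of the data satisfies, uniformly on the ball,
$$\mathcal I(\vartheta)\le\tfrac I2\{\Pi_kF_\tau(\mathcal R)\Pi_k+o(1)\}.$$

Choose a smooth prior density, compactly supported in the ball, with finite information matrix $\mathcal I_0$. The van Trees inequality (Van Trees, 1968; Gill and Levit, 1995) states that the Bayes mean squared error matrix of any estimator of $\vartheta$ is at least $\{\mathbb E\mathcal I(\vartheta)+\mathcal I_0\}^{-1}$. Any $\check K$ yields the estimator $\check H=\mathcal T^{-1}\Pi_k(\check K-K_\bullet-2\tau K_T)$, for which
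$$\|\check K-K_\bullet^\vartheta\|\ge\|\mathcal T(\check H-H_\bullet)\|.$$
It follows that
$$\liminf_I\inf_{\check K}\sup_{\mathcal G_\rho}I\,\mathbb E\|\check K-K_\bullet'\|^2\ge2\operatorname{tr}\big[\mathcal Te_\bullet\{\Pi_kF_\tau(\mathcal R)\Pi_k\}^+e_\bullet^T\mathcal T\big].\tag{S10}$$

The operators $\Pi_kF_\tau(\mathcal R)\Pi_k+1-\Pi_k$ are uniformly bounded above and away from zero. They converge strongly to $\Pi F_\tau(\mathcal R)+1-\Pi$, so their inverses also converge strongly. Since $\mathcal T$ is Hilbert–Schmidt, (S8) shows that the right side of (S10) converges, as $k\to\infty$, to
$$\int e_\bullet F_\tau^{-1}e_\bullet^T\,d\nu\ \ge\ \int v_\bullet\,d\nu.\qquad∎$$

### S.6 Proofs for Section 4.3

*Proof of (3).* On the range of $K_T$, the ranks of $R$ and $1-R$ add up to the dimension. So $R$ is a projection, $\Lambda(\{1\})=K_B$ and $\Lambda(\{0\})=K_W$. When $x=1$, only the lower right entry of (2) diverges as $\tau\downarrow0$. This gives $v_B(1,1)=1$ and $v_B(1,0)=v_B(0,1)=1/\sum_J\pi_JJ$. Also
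$$F_\tau(0,0)\to\sum_J\pi_J\begin{pmatrix}J^2&J\\J&J\end{pmatrix},$$
so $v_B(0,0)=1/\sum_J\pi_JJ(J-1)$. ∎

*Proof of Proposition 1.* Here $\sum_J\pi_JJ\ge2$ and $\sum_J\pi_JJ(J-1)\ge k$, so (3) gives the bound on $r_B$.

A scalar rule has $A_2D_2=(\alpha,\alpha')$ and $A_kD_k=(1-\alpha,-\alpha')$. Write $Z=zf_1$ and $W_j=w_jf_2$. The coefficient of $f_1\otimes f_1$ in $A_kt_k^\circ$ is $(1-\alpha)z^2$, whose variance is $2(1-\alpha)^2/k$. The coefficient of $f_2\otimes f_2$ in $A_2t_2^\circ$ is
$$\alpha w_1w_2+\alpha'(w_1-w_2)^2/2,$$
whose variance is $(\alpha-\alpha')^2+\alpha'^2\ge\alpha^2/2$. Hence $V(A)\ge2(1-\alpha)^2+\alpha^2/2\ge2/5$. ∎

*Proof of Proposition 2.* Let $g_\ell$ be the full-grid P-spline fit to the $\ell$th unit vector. Constants are not penalized, so $\sum_\ell g_\ell=1$. The within-subject moment matrix has expected entries $1+\sigma^2\mathbf 1\{\ell=\ell'\}$. Thus $\mathbb E\widetilde K_W-K_W=\sigma^2\sum_\ell g_\ell\otimes g_\ell$, and
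$$\iint(\mathbb E\widetilde K_W-K_W)=\sigma^2\sum_\ell\Big(\int g_\ell\Big)^2\ge\frac{\sigma^2}L.$$
Jensen's inequality completes the proof. ∎

## References

Altonji JG and Segal LM (1996). Small-sample bias in GMM estimation of covariance structures. *Journal of Business & Economic Statistics*, 14:353–366.

Anderson TW (1973). Asymptotically efficient estimation of covariance matrices with linear structure. *The Annals of Statistics*, 1:135–141.

Berger M and Holzmann H (2024). Optimal rates for estimating the covariance kernel from synchronously sampled functional data. arXiv:2407.13641.

Bourarach N, Picard F, Rivoirard V, and Roche A (2026). Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes. arXiv:2605.06417.

Browne MW (1984). Asymptotically distribution-free methods for the analysis of covariance structures. *British Journal of Mathematical and Statistical Psychology*, 37:62–83.

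Cai TT and Yuan M (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *The Annals of Statistics*, 39:2330–2355.

Cui E, Li R, Crainiceanu CM, and Xiao L (2023). Fast multilevel functional principal component analysis. *Journal of Computational and Graphical Statistics*, 32:366–377.

de Boor C (2001). *A Practical Guide to Splines*, revised edition. Springer.

Di C, Crainiceanu CM, Caffo BS, and Punjabi NM (2009). Multilevel functional principal component analysis. *The Annals of Applied Statistics*, 3:458–488.

Douglas RG (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the American Mathematical Society*, 17:413–415.

Duan S, Yu G, Duan J, and Wang Y (2023). Sparse positive-definite estimation for covariance matrices with repeated measurements. arXiv:2304.08020.

Eilers P and Marx B (1996). Flexible smoothing with B-splines and penalties. *Statistical Science*, 11:89–121.

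Gill RD and Levit BY (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Gupta N and Sriperumbudur BK (2026). Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311.

Meyer K (1985). Maximum likelihood estimation of variance components for a multivariate mixed model with equal design matrices. *Biometrics*, 41:153–165.

Pukelsheim F (1976). Estimating variance components in linear models. *Journal of Multivariate Analysis*, 6:626–629.

Rao CR (1971). Estimation of variance and covariance components: MINQUE theory. *Journal of Multivariate Analysis*, 1:257–275.

Simon B (2005). *Trace Ideals and Their Applications*, second edition. American Mathematical Society.

Spearman C (1910). Correlation calculated from faulty data. *British Journal of Psychology*, 3:271–295.

Tsybakov AB (2009). *Introduction to Nonparametric Estimation*. Springer.

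Van Trees HL (1968). *Detection, Estimation, and Modulation Theory, Part I*. Wiley.

von Bahr B and Esseen C-G (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *The Annals of Mathematical Statistics*, 36:299–303.

Xiao L (2019). Asymptotic theory of penalized splines. *Electronic Journal of Statistics*, 13:747–794.

Xiao L (2020). Asymptotic properties of penalized splines for functional data. *Bernoulli*, 26:2847–2875.

Xiao L, Zipunnikov V, Ruppert D, and Crainiceanu C (2016). Fast covariance estimation for high-dimensional functional data. *Statistics and Computing*, 26:409–421.

Yan S and Yao F (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao F, Müller H-G, and Wang J-L (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association*, 100:577–590.
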